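# Global Convergence Rates of Gradient Flow for Overparameterized LQR Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast gradient flow solves the continuous-time linear quadratic regulator (LQR) problem when the gain is an $N$-layer linear feedforward neural network (LFFNN). De Oliveira, Siami and Sontag proved that every stabilizing initialization converges to a critical point, almost always an optimal one if $N=2$. Rates valid for all initial gains were later obtained for scalar plants. We obtain such rates for all controllable plants and all depths. For $N\ge3$, every solution reaches a fixed cost level within a time that does not depend on its initial cost. Under a standard condition on the conserved quantities, the cost satisfies a global Polyak–Łojasiewicz inequality with an explicit constant, and for $N\ge3$ the time to reach any prescribed accuracy is bounded over all stabilizing initial gains. With one hidden layer of width at least $m+n-1$, the condition holds for almost every initialization. Finally, we determine the worst-case convergence time, up to constant factors and for every plant, as a function of the initial cost, the accuracy and the scale of the imbalance.

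## 1 Introduction

Policy optimization treats the LQR problem as the minimization of a nonconvex cost $J(K)$ over stabilizing gains. Its gradient flow converges exponentially, at a rate that depends on the initial gain [3,4] (see [2] for discrete-time plants). For continuous-time plants this dependence is unavoidable. The gradient can remain bounded while the cost grows, so only a saturated form of the Polyak–Łojasiewicz (PL) inequality holds globally [5,6].

De Oliveira, Siami and Sontag [1] wrote the gain as $K=K_N\cdots K_1$ and studied gradient flow on the factors. Their main theorem states that every stabilizing initialization gives a precompact solution that converges to a critical point. For $N=2$ they also show that the limit is optimal almost everywhere. Neither statement carries a rate, and the same is true of the extension to proper analytic costs in [7]. Wafi, de Oliveira and Sontag [8] then found that one hidden layer can restore a global exponential rate. They proved this for a scalar plant and gave numerical evidence for general plants.

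A separate line of work derives rates for linear networks from the imbalance between layers. Min et al. [9,10] use the imbalance to bound the gradient in the factors from below by a multiple of the gradient in the product. Zhang and Peyré [11] give a width-independent two-layer version, and Al Mamun, Prapti and Ameen [12] show that the multilayer bound of [10] is optimal. These results transfer a PL inequality from the original cost to the network. They cannot produce a global one for the LQR cost, which has none to transfer.

This paper makes the theorem of [1] uniform in the initial gain and settles the general case left open in [8]. It also shows that a second hidden layer changes the behavior once more. Let $D$ bound the initial optimality gap, let $\varepsilon$ be the target gap, and let $\lambda\ge1$ be the scale of a regular imbalance (Definition 1). For every plant, the worst-case convergence time has the following order.

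| Depth | Worst-case time |
|---|---|
| $N=1$ | $D+\log(1/\varepsilon)$ |
| $N=2$ | $\log(1+D/\lambda)+\lambda^{-1}\log(1/\varepsilon)$ |
| $N\ge3$ | $\lambda^{1-N}\big(\min\{D,\lambda^{N/2}\}+\log(1/\varepsilon)\big)$ |

The main tool is an inequality for the ordinary LQR cost,
$$J(K)-J(K^*)\le\chi\,\|(K-K^*)^\top\nabla J(K)\|_F,$$
which holds with one explicit constant $\chi$ on the entire stabilizing set.

Section 2 reviews the setting. Section 3 states the results for general plants, and Section 4 sharpens them for single-input plants. Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Theoretical background

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm of a tuple of matrices. The $j$th largest eigenvalue of a symmetric matrix $S$ is $\lambda_j(S)$.

### 2.1 Policy optimization for the LQR problem

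Consider $\dot x=Ax+Bu$ with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $(A,B)$ controllable, and weights $Q,R\succ0$. We call $(A,B,Q,R)$ the *plant*. As in the convergence theorems of [1], the full state is fed back and the initial covariance is the identity.

A gain $K$ is *stabilizing* if $A_K=A+BK$ is Hurwitz. In that case let $P_K,L_K\succ0$ solve
$$A_K^\top P_K+P_KA_K+Q+K^\top RK=0,\qquad A_KL_K+L_KA_K^\top+I=0. \tag{1}$$
The cost and its gradient are [1,4]
$$J(K)=\operatorname{tr}P_K,\qquad \nabla J(K)=2F_KL_K,\qquad F_K:=B^\top P_K+RK.$$
The function $J$ is rational and has compact sublevel sets [4]. Its only critical point is the optimal gain $K^*=-R^{-1}B^\top P_{K^*}$. In particular $F_{K^*}=0$ and $\operatorname{rank}K^*=\operatorname{rank}B\ge1$. We write
$$J^*=J(K^*),\qquad \Delta=J(K)-J^*.$$

### 2.2 Overparameterization and its conserved quantities

An LFFNN is a tuple $\mathbf K=(K_1,\dots,K_N)$ with $N\ge2$, $K_i\in\mathbb R^{\kappa_i\times\kappa_{i-1}}$, $\kappa_0=n$ and $\kappa_N=m$. Put $K_{j:i}=K_j\cdots K_i$, an empty product being the identity. The gain of the network is $K=K_{N:1}$, its cost is $\mathcal J(\mathbf K)=J(K)$, and it is called stabilizing if $K$ is. The gradient flow is
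$$\dot K_i=-\nabla_i\mathcal J=-K_{N:i+1}^\top\,\nabla J(K)\,K_{i-1:1}^\top . \tag{2}$$
Along it, $\dot\Delta=-|\nabla\mathcal J|^2$. Moreover $\dot K_iK_i^\top=K_{i+1}^\top\dot K_{i+1}$, whatever the cost, so the matrices
$$\mathcal C_i=K_iK_i^\top-K_{i+1}^\top K_{i+1},\qquad i=1,\dots,N-1,$$
are conserved. The result that we strengthen is the following.

**Proposition 1** ([1, Theorem 1 and Corollary 1]). *Let all hidden widths be at least $\max(m,n)$. Each solution of (2) with a stabilizing initialization is defined and stabilizing for all $t\ge0$, is precompact, and converges to an equilibrium. If $N=2$, then $K(t)\to K^*$ for almost every such initialization.*

Our rates depend on the conserved matrices through two numbers.

**Definition 1.** The *leaf* of $\mathcal C=(\mathcal C_1,\dots,\mathcal C_{N-1})$ is the set of all networks, stabilizing or not, with these conserved matrices. Set $\rho=\sum_i\|\mathcal C_i\|$. For a nonempty leaf, let $\gamma\ge0$ be the largest number such that
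$$\sum_{i=1}^N\|K_{N:i+1}^\top ZK_{i-1:1}^\top\|_F^2\ge\gamma\|Z\|_F^2$$
for all $Z\in\mathbb R^{m\times n}$ and all networks in the leaf. We call $\mathcal C$ *regular* if its leaf is nonempty and $\gamma>0$.

Regularity does not involve the plant, and it is the property that the imbalance conditions of [9,10] guarantee. For $N=2$ and $\kappa_1\ge\max(m,n)$, the relations $K_1K_1^\top\succeq\mathcal C_1$ and $K_2^\top K_2\succeq-\mathcal C_1$ give the bound of [9],
$$\gamma\ge\max\{\lambda_n(\mathcal C_1),0\}+\max\{\lambda_m(-\mathcal C_1),0\}. \tag{3}$$
At any depth, with hidden widths at least $m$ and all $\mathcal C_i\preceq0$, one has $\gamma\ge\prod_{i=1}^{N-1}\sum_{j=1}^i\lambda_m(-\mathcal C_j)$ [10,12]. For $N=3$, the usual Gaussian initializations are regular with probability tending to one as the width grows [12, Theorem 6].

## 3 Global rates for feedback through LFFNNs

The following constants depend only on the plant. Let $r=\lambda_{\min}(R)$ and
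$$\chi(K)=\Big(\frac{\operatorname{tr}P_K}{\lambda_{\min}(P_K)}\Big)^{1/2},\qquad \chi=\chi(K^*),$$
$$\nu=\max\Big\{1,\ \|K^*\|+\frac2r\sqrt{r\|A_{K^*}\|+\|B\|^2}\Big\}.$$

### 3.1 A multiplicative gradient inequality

Changing the first layer multiplies the gain on the right. The first lemma shows that directions of this type detect the whole optimality gap, even where $\nabla J$ saturates.

**Lemma 1.** *Every stabilizing $K$ satisfies*
$$\Delta\le\chi\,\|(K-K^*)^\top\nabla J(K)\|_F, \tag{4}$$
$$\|K-K^*\|^2\le\nu^2\Delta\max\{1,\Delta\},\qquad \|K\|\le\nu\max\{1,\Delta\}. \tag{5}$$
*For any other stabilizing gain $K'$,*
$$J(K)-J(K')\le2\chi(K')\,\|(K-K')^\top\nabla J(K)\|_F. \tag{6}$$

Together, (4) and (5) recover a saturated PL inequality of the kind found by Cui, Jiang and Sontag [5]:
$$\|\nabla J(K)\|_F^2\ge\frac{\min\{\Delta,1\}}{\chi^2\nu^2}. \tag{7}$$
Passing to (7) loses a factor of order $\|K\|$. A network loses only $\|K_1\|$, which is much smaller on a fixed leaf. The next lemma is an explicit form of an estimate from [13] that is also used in [1].

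**Lemma 2.** *Every network satisfies*
$$\max\{\|K_1\|^2,\|K_N\|^2\}\le\|K\|^{2/N}+\rho,\qquad \max_i\|K_i\|^2\le\|K\|^{2/N}+2\rho .$$

It follows that the sets $\{\mathcal J\le s,\ \rho\le\rho_0\}$ are compact. They are forward invariant, so solutions of (2) exist for all $t\ge0$ at arbitrary widths.

### 3.2 A uniform bound for every initialization

Our first theorem assumes nothing about the widths or the imbalance.

**Theorem 1.** *There are $c>0$ and $\bar J\ge1$, depending only on the plant, such that every stabilizing network of any depth and widths satisfies*
$$|\nabla\mathcal J|^2\ge\frac{c\,\mathcal J^2}{\mathcal J^{2/N}+\rho}\qquad\text{whenever }\mathcal J\ge\bar J. \tag{8}$$
*Consequently, every solution of (2) satisfies $\mathcal J\le\bar J$ and $\max_i\|K_i\|^2\le\nu\bar J+2\rho$ for all $t\ge\bar T$, where*
$$\bar T=\begin{cases}c^{-1}\big(\rho+\log(1+\mathcal J(\mathbf K(0)))\big),&N=2,\\ c^{-1}(\rho+3),&N\ge3.\end{cases}$$
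*The total time during which $|\nabla\mathcal J|\ge\varepsilon$ is at most $\bar T+\bar J/\varepsilon^2$.*

In Proposition 1, each solution has its own compact set and its own time scale. For $N\ge3$, Theorem 1 gives one compact set and one entrance time for all solutions with a given bound on $\rho$. The initial gain may be arbitrarily large or arbitrarily close to instability. If $A$ is Hurwitz, one may take $\bar J=\max\{1,2J(0)\}$ and $c=1/(16\nu\chi(0)^2)$.

### 3.3 Global exponential and fixed-time convergence

On a regular leaf the estimate extends down to the optimum, with explicit constants for every plant.

**Theorem 2.** *Let $\mathcal C$ be regular and set*
$$\mu=\frac1{4\chi^2\nu^2(1+\rho+1/\gamma)}.$$
*Every stabilizing network in the leaf of $\mathcal C$ satisfies*
$$|\nabla\mathcal J|^2\ge\mu\,\Delta\,(1+\Delta)^{1-2/N}. \tag{9}$$
*Hence every solution in the leaf obeys $\Delta(t)\le e^{-\mu t}\Delta(0)$. If $N\ge3$, then regardless of the initial gain,*
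$$\Delta(t)\le e^{3-\mu t}\qquad\text{for all }t\ge3/\mu. \tag{10}$$
*The exponent $1-2/N$ cannot be increased for any plant or any regular leaf, even with a smaller $\mu$.*

By (5), these bounds also control $\|K(t)-K^*\|$. For one hidden layer they turn the almost-everywhere statement of Proposition 1 into a global rate.

**Corollary 1.** *Let $N=2$ and $\kappa_1\ge m+n-1$. Every stabilizing initialization with $\operatorname{rank}\mathcal C_1\ge m+n-1$ satisfies $\Delta(t)\le e^{-\mu t}\Delta(0)$, where $\mu>0$ is as in Theorem 2 and depends only on the plant and on $\mathcal C_1$. The rank condition fails only on a proper algebraic subset of the parameter space.*

If an explicit constant is not required, regularity can be replaced by a condition that is also necessary. Call a stabilizing equilibrium *spurious* if its gain is not $K^*$.

**Corollary 2.** *Let $\operatorname{rank}B=\min(m,n)$, and let $\mathcal Z$ be a closed set of networks on which $\rho$ is bounded. Then (9) holds on the stabilizing part of $\mathcal Z$ for some $\mu>0$ if and only if $\mathcal Z$ contains no spurious equilibrium.*

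Thus, for such $B$ and bounded $\rho$, inequality (9) holds outside any neighborhood of the spurious equilibria. If all solutions in a leaf converge to the optimum, they do so at the uniform rates of Theorem 2, for some $\mu>0$.

### 3.4 The worst-case convergence time

The simulations in [1] suggest that imbalance can accelerate the flow without limit. To quantify this, fix a regular $\mathcal C$ and consider the leaves of $\lambda\mathcal C$. Let $T_\lambda(D,\varepsilon)$ be the supremum, over all solutions in that leaf with $\Delta(0)\le D$, of the first time at which $\Delta\le\varepsilon$.

**Theorem 3.** *For all $\lambda\ge1$, $D\ge1$ and $0<\varepsilon\le1/2$,*
$$T_\lambda(D,\varepsilon)\asymp\frac{\log(1/\varepsilon)}{\lambda^{N-1}}+\begin{cases}\log(1+D/\lambda),&N=2,\\ \lambda^{1-N}\min\{D,\lambda^{N/2}\},&N\ge3.\end{cases}$$
*Here $\asymp$ means that the ratio of the two sides lies between positive constants depending only on the plant, the architecture and $\mathcal C$.*

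For bounded initial cost, the time therefore tends to zero as $\lambda\to\infty$ at every depth $N\ge2$. The acceleration is uniform over all initial gains exactly when $N\ge3$. The row $N=1$ of the table in Section 1 follows from (7) and Steps 1 and 2 of the proof, taking $s=D/J^*$.

## 4 The single-input case with one hidden layer

The rate in Theorem 2 involves the upper bound $\rho$ on the imbalance. With one input and any number of states, this dependence can be removed.

**Proposition 2.** *Let $m=1$, $N=2$, and let $\mathcal C$ be regular. Put $\ell=(\lambda_{\max}(L_{K^*})/\lambda_{\min}(L_{K^*}))^{1/2}$. Every stabilizing network in the leaf satisfies*
$$|\nabla\mathcal J|^2\ge\frac{r}{\chi\ell\,(\|B\|+2\|A\|/\gamma)}\,\Delta .$$

For the scalar plants of [8], $\chi=\ell=1$, and this rate tends to $r/\|B\|$ as $\gamma\to\infty$. No leaf has a larger PL constant. Indeed, as $\|K\|\to\infty$ we have $\Delta\sim r\|K\|/(2\|B\|)$ and $\|\nabla J\|\to r/(2\|B\|)$, while $\|K_1\|^2+\|K_2\|^2\sim2\|K\|$ by Lemma 2. Hence $|\nabla\mathcal J|^2/\Delta\to r/\|B\|$.

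## 5 Conclusions

The convergence theorem of [1] has a quantitative form that is uniform in the initial gain, for every controllable plant. On regular leaves, the worst-case time is logarithmic in the initial cost with one hidden layer and bounded with two or more. Without overparameterization it is linear. Each of these orders comes with a matching lower bound.

Three limitations remain. For $N\ge3$ we do not claim optimality of the limit on leaves that contain spurious equilibria. We do not know whether Proposition 2 extends to several inputs. Finally, all times are flow times, and turning them into iteration counts would require control of the stiffness observed in [1].

## References

[1] A. C. B. de Oliveira, M. Siami, E. D. Sontag. Convergence analysis of gradient flow for overparameterized LQR formulations. *Automatica* 182:112504, 2025. arXiv:2408.15456.

[2] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

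[3] H. Mohammadi, A. Zare, M. Soltanolkotabi, M. R. Jovanović. Convergence and sample complexity of gradient methods for the model-free linear–quadratic regulator problem. *IEEE Trans. Automat. Control* 67:2435–2450, 2022.

[4] J. Bu, A. Mesbahi, M. Mesbahi. Policy gradient-based algorithms for continuous-time linear quadratic control. arXiv:2006.09178.

[5] L. Cui, Z.-P. Jiang, E. D. Sontag. Small-disturbance input-to-state stability of perturbed gradient flows: applications to LQR problem. *Systems Control Lett.* 188:105804, 2024.

[6] E. D. Sontag. Some remarks on gradient dominance and LQR policy optimization. arXiv:2507.10452.

[7] A. C. B. de Oliveira, D. D. Jatkar, E. D. Sontag. On the convergence of overparameterized problems: inherent properties of the compositional structure of neural networks. arXiv:2511.09810.

[8] M. K. Wafi, A. C. B. de Oliveira, E. D. Sontag. On the (almost) global exponential convergence of overparameterized policy optimization for the LQR problem. *American Control Conference*, 2026.

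[9] H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.

[10] H. Min, R. Vidal, E. Mallada. On the convergence of gradient flow on multi-layer linear models. *ICML*, 2023.

[11] S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

[12] S. M. A. Al Mamun, Z. R. Prapti, M. R. Ameen. What layer imbalances guarantee in deep linear networks. arXiv:2612.47420.

[13] B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference* 11:307–353, 2022.

[14] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[15] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

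[16] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48:769–783, 1998.

[17] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39:1115–1193, 1984.

[18] M. G. Safonov, M. Athans. Gain and phase margin for multiloop LQG regulators. *IEEE Trans. Automat. Control* 22:173–179, 1977.

[19] K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152:763–792, 2000.

## Appendix A. Auxiliary Results

Throughout the appendices, $G=\nabla J(K)$, $F=F_K$, $E=K-K^*$ and $X=L_K^{-1}$. By (1),
$$XA_K+A_K^\top X+X^2=0,\qquad F=\tfrac12GX. \tag{11}$$
Subtracting the Lyapunov equations of two stabilizing gains $K$ and $K'=K+\delta K$ gives the standard cost-difference formula
$$J(K')-J(K)=\operatorname{tr}\big[(2\,\delta K^\top F_K+\delta K^\top R\,\delta K)L_{K'}\big].$$
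Applying it to $K$ and $K^*$ in both orders,
$$\Delta=\operatorname{tr}(E^\top RE\,L_K)=\operatorname{tr}\big[(2E^\top F-E^\top RE)L_{K^*}\big]. \tag{12}$$

**Proof of Lemma 1.** Write $A'=A_{K'}$ and $P'=P_{K'}$, and define
$$J_\times=\int_0^\infty\operatorname{tr}\big[e^{A'^\top t}(Q+K'^\top RK)e^{A_Kt}\big]dt,\qquad Y=\int_0^\infty e^{A_Kt}e^{A'^\top t}dt,\qquad \Psi=XY.$$
The number $J_\times$ is symmetric in $K$ and $K'$. By Cauchy–Schwarz, $J_\times\le\frac12(J(K)+J(K'))$. From (1),
$$A'^\top P_K+P_KA_K=-(Q+K'^\top RK)-(K-K')^\top F.$$
Integrating the derivative of $\operatorname{tr}(e^{A'^\top t}P_Ke^{A_Kt})$ over $[0,\infty)$ therefore gives
$$J(K)-J_\times=\operatorname{tr}\big[(K-K')^\top FY\big]=\tfrac12\operatorname{tr}\big[(K-K')^\top G\Psi\big]. \tag{13}$$

We next bound $\Psi$ independently of $K$. The bound reflects the classical fact that (11) makes $I-X(sI-A_K)^{-1}$ an all-pass function [17], but it can be checked directly. Let $H=Y^\top XY\succeq0$. Multiply the first equation of (11) by $Y^\top$ on the left and $Y$ on the right, and substitute $A_KY=-I-YA'^\top$. The result is
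$$(I-\Psi)^\top(I-\Psi)=I+A'H+HA'^\top .$$
Take the trace against $P'$. Since $A'^\top P'+P'A'\prec0$ and $H\succeq0$,
$$\|(I-\Psi)P'^{1/2}\|_F^2\le\operatorname{tr}P'.$$
Thus $\|\Psi P'^{1/2}\|_F\le2(\operatorname{tr}P')^{1/2}$, and so $\|\Psi\|_F\le2\chi(K')$. Now (13) yields
$$J(K)-J_\times\le\chi(K')\,\|(K-K')^\top G\|_F .$$
Together with the bound on $J_\times$, this proves (6). If $K'=K^*$, then (13) with the gains exchanged gives $J_\times=J^*$, because $F_{K^*}=0$. This proves (4).

Testing the second equation of (1) on an eigenvector of $L_K$ shows that $\lambda_{\min}(L_K)\ge1/(2\|A_K\|)$. By (12) and Young's inequality,
$$\|E\|^2\le\frac{2\Delta}r\big(\|A_{K^*}\|+\|B\|\|E\|\big)\le\frac{2\|A_{K^*}\|\Delta}r+\frac{2\|B\|^2\Delta^2}{r^2}+\frac{\|E\|^2}2 .$$
Hence $\|E\|^2\le4r^{-2}(r\|A_{K^*}\|+\|B\|^2)\,\Delta\max\{1,\Delta\}$, which gives both parts of (5). ∎

**Proof of Lemma 2.** To bound $\|K_1\|$, we may assume $\|K_1\|^2>\rho$. Choose a unit vector $a_0$ with $\|K_1a_0\|=\|K_1\|$. Put $a_i=K_ia_{i-1}$ and $q_i=\|a_i\|^2/\|a_{i-1}\|^2$.

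If $a_{i-1}\ne0$, the identity $\|a_i\|^2=\langle K_i^\top a_i,a_{i-1}\rangle$ gives $\|K_i^\top a_i\|^2\ge q_i\|a_i\|^2$. Therefore
$$\|a_{i+1}\|^2=\|K_i^\top a_i\|^2-a_i^\top\mathcal C_ia_i\ge(q_i-\|\mathcal C_i\|)\|a_i\|^2 .$$
By induction, all $a_i$ are nonzero and $q_i\ge\|K_1\|^2-\sum_{j<i}\|\mathcal C_j\|>0$. It follows that
$$\|K\|^2\ge\prod_{i=1}^Nq_i\ge(\|K_1\|^2-\rho)^N.$$
The same argument for $(K_N^\top,\dots,K_1^\top)$ bounds $\|K_N\|$. The other layers are bounded using $\big|\|K_i\|^2-\|K_{i+1}\|^2\big|\le\|\mathcal C_i\|$. ∎

The next lemma supplies the slow initializations. Part (a) is the infinite gain margin of the LQR [18], together with a cost bound.

**Lemma 3.** *(a) For $s\ge1$, the gain $sK^*$ is stabilizing and $J(sK^*)\le sJ^*$. Along this ray, $J$ takes every value in $[J^*,\infty)$.*

*(b) A regular leaf contains a factorization of every $K_0\in\mathbb R^{m\times n}$.*

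**Proof.** (a) Since $B^\top P_{K^*}=-RK^*$,
$$A_{sK^*}^\top P_{K^*}+P_{K^*}A_{sK^*}=-Q-(2s-1)K^{*\top}RK^*\preceq-\tfrac1s\big(Q+s^2K^{*\top}RK^*\big).$$
So $A_{sK^*}$ is Hurwitz and $P_{sK^*}\preceq sP_{K^*}$. The cost is continuous along the ray, and it is unbounded by (5) because $K^*\ne0$.

(b) Starting from any point of the leaf, run the gradient flow of $\frac12\|K_{N:1}-K_0\|_F^2$. The solution stays in the leaf and is bounded by Lemma 2. By Definition 1, its loss decays at least as fast as $e^{-2\gamma t}$. Since the leaf is closed, any limit point is the required factorization. ∎

We use two standard facts from semialgebraic geometry [14,15].

- **(S1)** A semialgebraic family of nonempty sets, indexed by $s$ in a half-line, has a semialgebraic selection.
- **(S2)** A semialgebraic function $f$ on a half-line is $C^1$ for large $s$. Either it vanishes for large $s$, or there are $a\ne0$, $q\in\mathbb Q$ and $\delta>0$ with $f(s)=as^q+O(s^{q-\delta})$ and $sf'(s)=aqs^q+O(s^{q-\delta})$.

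The next two lemmas follow a curve of points at which a measure of the gradient is smallest on each level set. This method is standard for Łojasiewicz-type inequalities; see [16].

**Lemma 4.** *There are $c_0>0$ and $\bar J\ge1$, depending only on the plant, such that $\|K^\top G\|_F+\|GK^\top\|_F\ge c_0J(K)$ whenever $J(K)\ge\bar J$.*

**Proof.** For $s\ge J^*$, the level set $\{J=s\}$ is compact and nonempty. Use (S1) to select a minimizer $K(s)$ of $\|K^\top G\|_F+\|GK^\top\|_F$ on it, together with a full singular value decomposition $K(s)=U(s)\Sigma(s)V(s)^\top$.

Let a dot denote $d/ds$. The entries of $U$ and $V$ are bounded, so (S2) gives $\dot U,\dot V=O(1/s)$. Each singular value either vanishes for large $s$ or has logarithmic derivative $O(1/s)$. Hence $\dot\Sigma=\Lambda\Sigma$ with $\Lambda$ diagonal and $\Lambda=O(1/s)$. Therefore
$$\dot K=S_1K+KS_2,\qquad S_1=\dot UU^\top+U\Lambda U^\top=O(1/s),\qquad S_2=V\dot V^\top=O(1/s).$$
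Differentiating $J(K(s))=s$ gives
$$1=\langle GK^\top,S_1\rangle+\langle K^\top G,S_2\rangle\le O(1/s)\,\big(\|GK^\top\|_F+\|K^\top G\|_F\big).$$
The claim follows from the minimality of $K(s)$. ∎

**Lemma 5.** *Let $N=2$ and $w=(1+|\mathbf K|^2)^{1/2}$. There are $C_0,\delta>0$ and $s_0\ge1$, depending only on the plant and the width, such that*
$$2\mathcal J\le(1+C_0\mathcal J^{-\delta})\,w\,|\nabla\mathcal J|\qquad\text{whenever }\mathcal J\ge\max\{s_0,\rho\}.$$

**Proof.** The sets $\mathcal S_s=\{\mathcal J=s,\ \rho\le s\}$ form a semialgebraic family of compact sets. If they are empty for large $s$, there is nothing to prove. Otherwise they are nonempty for all large $s$, and (S1) selects a minimizer $\mathbf K(s)$ of $w|\nabla\mathcal J|$ on $\mathcal S_s$.

By (5) and Lemma 2, $|\mathbf K(s)|=O(s^{1/2})$. If $\mathbf K(s)$ is unbounded, its leading exponent $q$ lies in $(0,\frac12]$, and (S2) gives $s|d\mathbf K/ds|=(q+O(s^{-\delta}))|\mathbf K(s)|$. If it is bounded, then $s|d\mathbf K/ds|\to0$. In both cases, for large $s$,
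$$2s\,|d\mathbf K/ds|\le(1+C_0s^{-\delta})\,w.$$
Differentiating $\mathcal J(\mathbf K(s))=s$ gives $1\le|\nabla\mathcal J|\,|d\mathbf K/ds|$. This proves the claim at $\mathbf K(s)$, and by minimality on all of $\mathcal S_s$. ∎

## Appendix B. Proofs of the Main Results

By (2), $K^\top G=K_1^\top\nabla_1\mathcal J$ and $GK^\top=(\nabla_N\mathcal J)K_N^\top$. Lemma 2 thus gives
$$\max\{\|K^\top G\|_F^2,\ \|GK^\top\|_F^2\}\le(\|K\|^{2/N}+\rho)\,|\nabla\mathcal J|^2. \tag{14}$$

**Proof of Theorem 1.** If $\mathcal J\ge1$, then (5) gives $\|K\|^{2/N}\le\nu\mathcal J^{2/N}$. Lemma 4 and (14) now prove (8) with $c=c_0^2/(4\nu)$.

If $A$ is Hurwitz, (6) with $K'=0$ gives $\|K^\top G\|_F\ge\mathcal J/(4\chi(0))$ for $\mathcal J\ge2J(0)$. Using this in place of Lemma 4 yields the explicit constants stated after the theorem.

By (8), the time spent above the level $\bar J$, if any, is at most
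$$\frac1c\int_{\bar J}^{\mathcal J(\mathbf K(0))}\big(s^{2/N-2}+\rho s^{-2}\big)\,ds\le\bar T.$$
For $N\ge3$ we used $\int_1^\infty s^{2/N-2}ds=N/(N-2)\le3$. After time $\bar T$ we have $\|K\|\le\nu\bar J$, and Lemma 2 bounds the layers. The last assertion follows from $\int_{\bar T}^\infty|\nabla\mathcal J|^2dt\le\bar J$. ∎

**Proof of Theorem 2.** Regularity gives $|\nabla\mathcal J|^2\ge\gamma\|G\|_F^2$. By (7),
$$|\nabla\mathcal J|^2\ge\frac{\gamma\min\{\Delta,1\}}{\chi^2\nu^2}. \tag{15}$$
On the other hand, (4) and (14) give
$$\Delta^2\le2\chi^2\big(\|K^\top G\|_F^2+\|K^*\|^2\|G\|_F^2\big)\le2\chi^2\big(\|K\|^{2/N}+\rho+\nu^2/\gamma\big)|\nabla\mathcal J|^2 .$$
For $\Delta\ge1$ we have $\|K\|\le\nu\Delta$, so
$$|\nabla\mathcal J|^2\ge\frac{\Delta^2}{2\chi^2\nu^2(\Delta^{2/N}+\rho+1/\gamma)}. \tag{16}$$
Put $\theta=1-2/N$, and note that $(1+\Delta)^\theta\le2\max\{1,\Delta\}^\theta$. Inequality (9) follows from (15) when $\Delta\le1$ and from (16) when $\Delta\ge1$.

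By (9), $\dot\Delta\le-\mu\Delta$. If $N\ge3$, then also $\dot\Delta\le-\mu\Delta^{1+\theta}$ with $\theta\ge1/3$. Hence $\Delta(t)\le(\theta\mu t)^{-1/\theta}$, so $\Delta(3/\mu)\le1$. This proves (10).

For optimality of the exponent, suppose that $|\nabla\mathcal J|^2\ge c'\Delta^p$ on the leaf whenever $\Delta\ge1$, with $c'>0$ and $p>2-2/N$. We may assume $p<2$. By Lemma 3, we can start in the leaf at a factorization of $sK^*$, and then $\Delta(0)\le sJ^*$. Until $\Delta=1$, the solution has length at most
$$c'^{-1/2}\int_1^{sJ^*}z^{-p/2}dz=O(s^{1-p/2})=o(s^{1/N}).$$
But $|\mathbf K(0)|\ge(s\|K^*\|)^{1/N}$, while the part of the leaf where $\Delta\le1$ is bounded. This is a contradiction for large $s$. ∎

**Proof of Corollary 1.** The matrix $\mathcal C_1=K_1K_1^\top-K_2^\top K_2$ has at most $n$ positive and at most $m$ negative eigenvalues. If its rank is at least $m+n-1$, one of these two counts is attained. Then $\gamma>0$ by (3), and Theorem 2 applies.

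The rank condition fails exactly where all minors of order $m+n-1$ vanish. This set is proper: take $m+n-1$ columns of $[K_1\ \ K_2^\top]$ to be distinct coordinate vectors and the remaining column to be zero. ∎

**Proof of Corollary 2.** Inequality (9) fails at a spurious equilibrium. Conversely, suppose that $\mathcal Z$ contains none. Where $\mathcal J\ge\bar J$, inequality (9) follows from (8) and the bound on $\rho$.

The set $\mathcal Z\cap\{\mathcal J\le\bar J\}$ is compact, so it suffices to prove $|\nabla\mathcal J|^2\ge c'\Delta$, for some $c'>0$, near each of its points. At a point with $K\ne K^*$ this holds because $\nabla\mathcal J\ne0$.

At a point with $K=K^*$, the product has rank $\min(m,n)$. So $K_{N:2}$ is surjective or $K_{N-1:1}$ is injective. By (2), $|\nabla\mathcal J|$ is at least a positive multiple of $\|G\|_F$ nearby, and (7) completes the proof. ∎

**Proof of Theorem 3.** In this proof, $c$ and $C$ denote positive constants that may change from line to line and depend only on the plant, the architecture and $\mathcal C$. Write $T=T_\lambda(D,\varepsilon)$. Multiplication by $\sqrt\lambda$ maps the leaf of $\mathcal C$ onto that of $\lambda\mathcal C$, so
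$$\gamma(\lambda\mathcal C)=\lambda^{N-1}\gamma(\mathcal C),\qquad \rho(\lambda\mathcal C)=\lambda\rho(\mathcal C).$$

*Upper bound.* Use (15) for $\Delta\le\lambda^{N/2}$ and (16) for $\Delta\ge\lambda^{N/2}$. This gives
$$-\dot\Delta\ge c\min\{\Delta,1\}\max\{\lambda,\Delta^{2/N}\}^{N-1}.$$
Crossing $[\varepsilon,1]$ takes time at most $C\lambda^{1-N}\log(1/\varepsilon)$. Crossing $[1,\min\{D,\lambda^{N/2}\}]$ takes at most $C\lambda^{1-N}\min\{D,\lambda^{N/2}\}$. If $D>\lambda^{N/2}$, crossing $[\lambda^{N/2},D]$ takes at most $C\log(D/\lambda)$ for $N=2$, and at most $C\lambda^{1-N/2}$ for $N\ge3$. Adding these times proves the upper bound.

*Lower bound.* By Lemma 3(b), any stabilizing gain can serve as the initial gain. By (5) and Lemma 2,
$$\max_i\|K_i\|^2\le C\lambda\qquad\text{whenever }\Delta\le\lambda^{N/2}. \tag{17}$$

*Step 1: accuracy.* Start with $\Delta(0)=1$. On the compact set of gains with $\Delta\le1$, smoothness of $J$ and (5) give $\|G\|_F^2\le C\|E\|^2\le C\Delta$. By (2) and (17), $-\dot\Delta\le C\lambda^{N-1}\Delta$. Hence
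$$T\ge c\lambda^{1-N}\log(1/\varepsilon). \tag{18}$$

*Step 2: moderate initial cost.* We claim that
$$T\ge c\lambda^{1-N}\min\{D,\lambda^{N/2}\}. \tag{19}$$
Let $s=\min\{D,\lambda^{N/2}\}/J^*$. If $s\le2\nu/\|K^*\|$, the claim follows from (18) and $\varepsilon\le1/2$.

Otherwise $s>1$, and we start at $K(0)=sK^*$. Then $\Delta(0)\le sJ^*\le D$, and (17) holds along the solution. Therefore $\|\dot K\|\le C\lambda^{(N-1)/2}|\nabla\mathcal J|$. By Cauchy–Schwarz,
$$\|K(t)-K(0)\|^2\le C\lambda^{N-1}t\int_0^t|\nabla\mathcal J|^2d\tau\le C\lambda^{N-1}ts .$$
Once $\Delta\le1$ we have $\|K\|\le\nu$, so the gain has moved by at least $s\|K^*\|/2$. This requires $t\ge cs\lambda^{1-N}$, which proves (19).

Inequalities (18) and (19) prove the theorem for $N\ge3$. They also prove it for $N=2$ when $D/\lambda$ is below any fixed constant.

*Step 3: $N=2$ and $D/\lambda$ large.* Start at $K(0)=(D/J^*)K^*$, and let $w$ be as in Lemma 5. By (5) and Lemma 3,
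$$cD\le\mathcal J(\mathbf K(0))\le D,\qquad w(0)^2\ge\|K(0)\|\ge cD.$$
Put $s_*=\max\{s_0,\lambda\rho(\mathcal C),J^*+1\}$, so that $s_*\le C\lambda$. We track the ratio $\mathcal J/w^2$, an analogue at infinity of the ratios used in [19]. While $\mathcal J\ge s_*$, Lemma 5 gives
$$\frac d{dt}\log\frac{\mathcal J}{w^2}\le-\frac{|\nabla\mathcal J|^2}{\mathcal J}+\frac{2|\nabla\mathcal J|}w\le C_0\mathcal J^{-1-\delta}|\nabla\mathcal J|^2=\frac{C_0}\delta\frac d{dt}\mathcal J^{-\delta}.$$
The integral of the right side is at most $C_0/\delta$, so $\mathcal J\le Cw^2$ on this time interval. Lemma 2 and (5) give the reverse bound, because $\rho\le\mathcal J$ there. Thus, for a constant $M\ge1$ independent of $D$ and $\lambda$,
$$M^{-1}\sqrt{\mathcal J}\le w\le M\sqrt{\mathcal J}\qquad\text{while }\mathcal J\ge s_* .$$

Suppose the cost falls from $z$ to $z/(4M^4)\ge s_*$ in time $\tau$. Then $w$ falls by at least $\sqrt z/(2M)$. Since $|\dot w|\le|\nabla\mathcal J|$, Cauchy–Schwarz gives $z/(4M^2)\le\tau z$. Each such reduction therefore takes time at least $1/(4M^2)$.

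For $D/\lambda$ large, at least $c\log(D/\lambda)$ consecutive reductions occur before the cost reaches $s_*$. Hence $T\ge c\log(1+D/\lambda)$. Together with (18), this completes the proof. ∎

## Appendix C. Proof for the Single-Input Case

**Proof of Proposition 2.** Here $E$, $F$ and $G$ are row vectors and $R=r$. Since $\Delta\ge0$, the second expression in (12) gives $r\|EL_{K^*}^{1/2}\|\le2\|FL_{K^*}^{1/2}\|$. Hence $\|E\|\le(2\ell/r)\|F\|$.

Multiplying the first equation of (11) by $G$ on the left and $G^\top$ on the right gives $\|F\|^2=-FA_KG^\top$. Therefore
$$\|F\|\le\|A\|\|G\|+\|B\|\|KG^\top\|.$$
By (4),
$$\Delta\le\chi\|E\|\|G\|\le\frac{2\chi\ell}r\big(\|A\|\|G\|^2+\|B\|\|G\|\|KG^\top\|\big).$$
Regularity gives $\|G\|^2\le|\nabla\mathcal J|^2/\gamma$. Because $K_2$ is a row vector, $\|\nabla_1\mathcal J\|_F=\|K_2\|\|G\|$, and so
$$\|G\|\|KG^\top\|\le\|G\|\|K_2\|\|K_1G^\top\|=\|\nabla_1\mathcal J\|_F\|\nabla_2\mathcal J\|_F\le\tfrac12|\nabla\mathcal J|^2 .$$
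Substituting these two bounds proves the proposition. ∎
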